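# A tight log² N fuel penalty for passivity-based acquisition of a satellite constellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the fuel consumption of the passivity-based constellation controller of Sin, Yin and Arcak can be reduced. We consider $N$ satellites in unperturbed planar two-body motion. They start on the desired circular orbit, share relative angles along a path, and must reduce every small spacing error tenfold by a deadline. We prove that the worst-case fuel is at least a constant times $\log^2N$ times the centralized optimum. The bound holds for every choice of increasing link functions differentiable at their set points, common damping, common nondecreasing bounded gain schedule, and radial thrust. It also holds for smooth cooperative nearest-neighbor rate laws with asymmetric, individually time-varying gains. The proof rests on a variance inequality for totally nonnegative stochastic matrices. We then show that the order $\log^2N$ is attained by an exponential gain schedule, with sufficiently strong damping and a radial loop that follows Kepler's third law.

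## I. INTRODUCTION

A constellation is acquired by moving each satellite along its orbit until the prescribed spacings are reached. Propellant spent on this task is no longer available for station-keeping. A central planner can assign each satellite its own maneuver, as is done with differential drag in [1]. Sin, Yin and Arcak [2] use the passivity framework of [3] to dispense with the planner. Their satellites exchange only relative angles with their neighbors. Their stability proof admits arbitrary increasing link functions and a monotone gain schedule, which they choose to be exponential in simulation. They note that the law is not fuel-optimal but can be tuned.

In this paper, we find the limit of such tuning. We normalize the worst-case fuel for small phase errors so that the centralized optimum lies between two absolute constants. With links differentiable at their set points, the best value in the architecture of [2] is then $\Theta(\log^2N)$, if the radial loop may be redesigned freely. Informally, the error of one displaced satellite spreads through about $\log N$ length scales. Each scale moves a different group of satellites and has, on average, a fraction $1/\log N$ of the available time. The work lies in proving that unequal links and oscillatory transients cannot avoid this cost. For cooperative laws that command the angular rate directly, we also allow asymmetric and individually scheduled gains.

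The closest earlier results concern other costs or particular algorithms. Peaking of control effort in long platoons is studied in [4], and asymmetric gains are known to improve their stability margin [5]. Olshevsky and Tsitsiklis [6] prove a quadratic lower bound on the convergence time of smooth local averaging on a path. Like them, we linearize at consensus. Degener et al. [7] give a local chain-formation strategy that is $O(\log N)$-competitive in distance traveled. Gupta, Balakrishnan and Ramdas [8] show that gradient flow on a quadratic can exceed the straight-line distance by a factor of order $\sqrt{\log(\text{condition number})}$. Their example also accumulates cost over separated scales, but it is a chosen bad instance. Here the designer chooses the weights and the schedule, and the bound must hold for every choice.

### A. Preliminaries

The letters $c,C$ denote positive absolute constants, and $N\ge2$. We write $\|\cdot\|_p$ for vector norms and their induced matrix norms, $e_j$ for the coordinate vectors, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. A matrix is *stochastic* if its rows are probability vectors.

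*Definition 1.* A matrix is *totally nonnegative* (TN) if all of its minors are nonnegative.

We use three standard facts.

- **(F1)** A symmetric, entrywise nonnegative, diagonally dominant tridiagonal matrix is TN [9].
- **(F2)** If $A$ is invertible and TN, then $\Sigma A^{-1}\Sigma$ is TN, where $\Sigma=\operatorname{diag}(1,-1,1,\dots)$ [9].
- **(F3)** If $A(t)$ is continuous and tridiagonal with nonnegative off-diagonal entries, then the solution of $\dot\Phi=A(t)\Phi$, $\Phi(0)=I$, is TN for $t\ge0$ [10], [11].

## II. SYSTEM DYNAMICS

We first relate the fuel of one satellite to its angular motion, and then define the cost of acquiring the constellation.

### A. Satellite Model

We use the design model of [2], with thrust per unit mass $\vec a_i=(a_{r,i},a_{\theta,i})$:

$$
\dot r_i=v_i,\qquad \dot v_i=r_i\omega_i^2-\frac{\mu}{r_i^2}+a_{r,i},\qquad
\dot\omega_i=\frac{a_{\theta,i}-2v_i\omega_i}{r_i},\qquad \dot\theta_i=\omega_i. \tag{1}
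$$

Each satellite starts on the desired orbit, so $(r_i,v_i,\omega_i)(0)=(r_d,0,\omega_d)$ with $\mu=r_d^3\omega_d^2$. We measure its fuel by $J_i=\int_0^\infty|\vec a_i|\,dt$.

**Lemma 1.** *If $J_i\le c\,r_d\omega_d$, then for all $t\ge0$,*

$$
|\omega_i-\omega_d|\le 8J_i/r_d,\qquad |r_i-r_d|\le 5J_i/\omega_d .
$$

*Proof.* Drop the index. The angular momentum $H=r^2\omega$ and the eccentricity vector $\vec E$ satisfy

$$
\dot H=ra_\theta,\qquad
\mu\dot{\vec E}=\vec a\times\vec H+\dot{\vec r}\times(\vec r\times\vec a),\qquad
r=\frac{H^2/\mu}{1+\vec E\cdot\vec r/r}.
$$

Initially $\vec E=0$ and $H=H_d:=r_d^2\omega_d$. Put $s=J/(r_d\omega_d)$. As long as $|\vec E|$ and $|H/H_d-1|$ are at most $3s$, the radius and speed are within a factor $1+O(s)$ of their initial values. Integration then gives $|H/H_d-1|\le s+O(s^2)$ and $|\vec E|\le2s+O(s^2)$. For small $s$, continuity shows that these bounds persist for all time. Hence $|r/r_d-1|\le4s+O(s^2)$. Since $\omega=\mu^2(1+\vec E\cdot\vec r/r)^2/H^3$, we also have $|\omega/\omega_d-1|\le7s+O(s^2)$. ∎

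### B. Interconnections

Link $l=1,\dots,N-1$ joins satellites $l$ and $l+1$. The incidence matrix $D$ has columns $e_l-e_{l+1}$. Given reference angles $\bar\theta_i$ with the desired spacings, define the phase errors

$$
x_i(t)=\theta_i(t)-\omega_dt-\bar\theta_i,\qquad x(0)=\xi,\quad \dot x(0)=0 .
$$

The spacings are correct exactly when $\Pi x=0$. Let $J(\xi)=\sum_iJ_i$ be the total fuel.

*Definition 2.* A control law *acquires in time $T$* if, for every $\xi$ in a neighborhood of $0$,

$$
\|\Pi x(t)\|_2\le\tfrac1{10}\|\Pi\xi\|_2\qquad\text{for all }t\ge T. \tag{2}
$$

Its *fuel index* is

$$
\Gamma=\frac{T}{r_d}\,\limsup_{\xi\to0}\frac{J(\xi)}{\|\xi\|_1}.
$$

For $\xi=\varepsilon e_j$, condition (2) gives

$$
\|x(T)-\xi\|_1\ge\tfrac9{10}\|\Pi\xi\|_2\ge\varepsilon/2. \tag{3}
$$

By Lemma 1, every law that acquires in time $T$, centralized or not, has $\Gamma\ge1/16$.

## III. CONTROL STRATEGY

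We describe a radial loop that makes slow angular motion inexpensive. We then specify the coordination laws to be analyzed.

### A. Internal Feedback Control

From our initial conditions, the radial law of [2] holds $r_i\equiv r_d$. This requires $|a_{r,i}|=r_d|\omega_i^2-\omega_d^2|$. By (3) and Lemma 1, any tuning that acquires in time $T$ then has

$$
\Gamma\ge\omega_dT/2. \tag{4}
$$

The classical remedy is to drift in a nearby orbit. We therefore replace the set point $r_d$ by the Keplerian radius $R(\omega)=(\mu/\omega^2)^{1/3}$:

$$
a_{r,i}=-r_i\omega_i^2+\frac{\mu}{r_i^2}-2\omega_dv_i-\omega_d^2\big(r_i-R(\omega_i)\big). \tag{5}
$$

**Lemma 2.** *Under (5), if $|\dot x_i|\le\omega_d/100$ at all times, then $J_i\le8r_d\int_0^\infty|\ddot x_i|\,dt$.*

*Proof.* Drop the index and write $R=R(\omega(t))$. Then $r-r_d=\chi*(R-r_d)$, where $\chi(t)=\omega_d^2te^{-\omega_dt}$. This kernel is a probability density with mean $2/\omega_d$, and it satisfies $\chi(0)=0$ and $\int|\dot\chi|\le\omega_d$. Thus $R$ and $r$ stay within one percent of $r_d$. With $V=\int|\dot R|\le0.69\,(r_d/\omega_d)\int|\dot\omega|$, we obtain

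$$
\int|\dot r|\le V,\qquad \int|\ddot r|\le\omega_dV,\qquad \int|r-R|\le2V/\omega_d .
$$

By (1), $a_r=\ddot r-\omega^2(r^3-R^3)/r^2$ and $a_\theta=r\dot\omega+2\omega\dot r$. Therefore

$$
|\vec a|\le|\ddot r|+3.2\,\omega_d^2|r-R|+1.01\,r_d|\dot\omega|+2.02\,\omega_d|\dot r|,
$$

and integration proves the claim. ∎

A planner who knows $\xi$ can command $x(t)=(1-3s^2+2s^3)\xi$ with $s=\min(t/T,1)$. Lemma 2 gives $J(\xi)\le24r_d\|\xi\|_1/T$ for small $\xi$. The best centralized fuel index therefore lies in $[1/16,\,24]$ for all $N$ and $T$.

### B. Constellation Coordination Control

The tangential thrust $a_{\theta,i}=2v_i\omega_i+r_i\ddot x_i$ realizes any desired angular acceleration. We call a control law a *passive angle law* if it produces

$$
\ddot x_i=-\gamma(r_i)\,\dot x_i+\frac{u_i}{k_c(t)},\qquad u=-D\,h(D^\top x), \tag{6}
$$

where $h$ acts componentwise and the following conditions hold.

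- Each link function $h_l$ is continuous and strictly increasing, has $h_l(0)=0$, and is differentiable at $0$.
- The damping $\gamma(\cdot)$ is continuous and positive.
- The schedule $k_c$ is $C^1$ and nonincreasing, with a positive limit.

The radial thrust is unrestricted, and all choices may depend on $N$ and $T$. The controller of [2] has $\gamma(r)=k_\omega/r$, with each link function shifted to its set point. Differentiability at the set point is the one substantive assumption that we add.

We also consider *cooperative rate laws*, whose thrust enforces

$$
\dot x_i=F_i(t,\;x_{i-1}-x_i,\;x_{i+1}-x_i). \tag{7}
$$

Here $F_i$ is $C^1$ and nondecreasing in its spacing arguments, with $F_i(t,0,0)=0$. The missing argument is omitted for $i=1,N$. We take $F_i(0,\cdot,\cdot)=0$ to match the initial conditions. In this class, each satellite may schedule its two gains independently and in any manner.

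## IV. FUEL ANALYSIS

We establish the following lower and upper bounds.

**Theorem 1.** *Every passive angle law and every cooperative rate law that acquires in time $T$ has $\Gamma\ge c\log^2N$. If $\Gamma$ is finite, the bound holds on average over the choice of a single displaced satellite:*

$$
\frac1N\sum_{j=1}^N\liminf_{\varepsilon\downarrow0}\frac{J(\varepsilon e_j)}{\varepsilon}\ \ge\ c\,\frac{r_d\log^2N}{T}. \tag{8}
$$

**Theorem 2.** *For every $N\ge2$ and $T>0$, there is a passive angle law with $h_l(s)=s$, constant damping, the radial loop (5), and*

$$
k_c(t)=(\bar k_c-\underline k_c)\,e^{-2\log(2N)\,t/T}+\underline k_c,\qquad \bar k_c=N^2\underline k_c,
$$

*that satisfies (2) and $J(\xi)\le Cr_d\|\xi\|_1\log^2N/T$ whenever $\|\xi\|_\infty\le c\,\omega_dT/\log^2N$. In particular, $\Gamma\le C\log^2N$.*

We first show that a typical row of a TN stochastic matrix is concentrated at one length scale. Second, we bound the speeds needed to carry such a row across all scales. Third, we average the possibly oscillatory response of (6) to obtain TN matrices. These steps give Theorem 1, after which we construct the law of Theorem 2.

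### A. Concentration at One Length Scale

The next inequality is analogous to the bound on the variance of information content for log-concave densities [12], although we do not use that result.

**Lemma 3.** *Let $P$ be an $N\times N$ TN stochastic matrix. Let $\sigma_i^2$ be the variance of $\log(1+|i-j|)$ when $j$ is drawn from row $i$. Then $\sum_i\sigma_i^2\le18N$.*

*Proof.* Fix $k$, and let $s_i=s_i^{(k)}=\sum_{j\ge k}P_{ij}$ and $s_0=0$. We claim that

$$
\sum_{j<k}\max_i\,P_{ij}s_i^{(k)}\le1. \tag{9}
$$

Summing $2\times2$ minors gives $P_{aj}s_i\ge P_{ij}s_a$ for $a\le i$ and $j<k$. Summing again over $j<k$ gives $s_i\ge s_a$. Hence

$$
P_{ij}s_i^2\le2\sum_{a\le i}P_{ij}s_a(s_a-s_{a-1})\le2s_i\sum_{a=1}^NP_{aj}(s_a-s_{a-1}).
$$

The left side of (9) is therefore at most $2\sum_a(1-s_a)(s_a-s_{a-1})\le2\int_0^1(1-s)\,ds=1$.

Now write

$$
\sigma_i^2=\sum_{j,j':\,|j'-i|>|j-i|}P_{ij}P_{ij'}\log^2\frac{1+|j'-i|}{1+|j-i|}.
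$$

Reversing the order of both rows and columns preserves total nonnegativity. It thus suffices to show that the terms with $j'>i$, summed over $i$, contribute at most $9N$. For integers $q>p\ge0$, put

$$
\delta(p,q)=\log^2\frac{1+q}{1+p}-\log^2\frac q{1+p}\ \le\ \frac2q\log\frac{1+q}{1+p}.
$$

Telescoping in $q=k-i$ expresses the contribution as

$$
\sum_k\ \sum_{j<k}\ \sum_{i:\,k-i>|j-i|}P_{ij}\,s_i^{(k)}\,\delta(|j-i|,\,k-i).
$$

By (9), it remains to prove that $\sum_i\delta(|j-i|,k-i)\le9$ for fixed $j<k$. Put $m=k-j$ and $n=1+|j-i|$.

For $i\le j$ we have $q=n+m-1\ge\max(n,m)$. These terms sum to at most

$$
\sum_{n\ge1}\frac{2\log(1+m/n)}{\max(n,m)}\le\int_0^\infty\frac{2\log(1+1/s)}{\max(s,1)}\,ds\le4\log2+2<5 .
$$

For $i>j$ we have $q>m/2$ and $n\le1+q\le m$. These terms sum to at most $\frac4m\sum_{n=1}^m\log(m/n)\le4$. ∎

### B. The Cost of Crossing All Scales

**Lemma 4.** *Let $p(t)$, $0\le t\le S$, be probability distributions on fixed points $z_1,\dots,z_N\ge0$, with variance $\sigma^2(t)$. Suppose that each mass $p_j$ is $M_j$-Lipschitz in $t$. If $p(0)$ is concentrated at $0$ and $p(S)$ gives mass at least $1/2$ to $[\Lambda,\infty)$, where $\Lambda>0$, then*

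$$
\Lambda^2\le2048\,\Big(\sum_jM_j\Big)\int_0^S\sigma^2(t)\,dt .
$$

*Proof.* Take $y\in(0,\Lambda)$ different from all $z_j$. At some time $t_y$, exactly half of the mass lies on each side of $y$. Let $I_y=[y-\rho_y,y+\rho_y]$ be the smallest interval centered at $y$ with mass at least $3/4$ at that time. Each half of $I_y$ then has mass at least $1/4$, and so does the complement of the interior of $I_y$.

Put $m_y=\sum_{z_j\in I_y}M_j$. Consider $t\in[0,t_y]$ with $s:=m_y(t_y-t)<1/4$. Each of the masses just mentioned differs from its value at $t_y$ by at most $s$. If the mean of $p(t)$ is within $\rho_y/2$ of $y$, all points outside the interior of $I_y$ are at distance at least $\rho_y/2$ from the mean. Otherwise, the same is true of one half of $I_y$. In either case,

$$
\sigma^2(t)\ge(\tfrac14-s)\,\rho_y^2/4>0 .
$$

Since $\sigma^2(0)=0$, it follows that $m_yt_y\ge1/4$. The time window $W_y=(t_y-\frac1{4m_y},\,t_y]$ thus lies in $[0,S]$, and

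$$
\int_{W_y}\sigma^2\,dt\ge\frac{\rho_y^2}{128\,m_y}.
$$

Throughout $W_y$, the interval $I_y$ has mass greater than $1/2$. Disjoint intervals therefore have disjoint windows.

Fix $0<\Lambda'<\Lambda$. By compactness, finitely many $I_y$ cover a set of measure at least $\Lambda'$. Remove intervals one at a time until none is contained in the union of the others, and order the rest from left to right. The odd-numbered intervals are pairwise disjoint, as are the even-numbered ones. One of these two families has $\sum\rho_y\ge\Lambda'/4$. For that family, Cauchy–Schwarz gives

$$
\frac{\Lambda'^2}{16}\le\Big(\sum m_y\Big)\Big(\sum\frac{\rho_y^2}{m_y}\Big)\le128\Big(\sum_jM_j\Big)\int_0^S\sigma^2\,dt .
$$

Let $\Lambda'\uparrow\Lambda$. ∎

Combining the two lemmas gives a statement that does not involve orbital dynamics.

**Proposition 1.** *Let $N\ge40$, and let $P(t)$, $0\le t\le S$, be TN stochastic matrices with $P(0)=I$ and $\|\Pi P(S)\|_2\le1/5$. If each entry $P_{ij}$ is $M_{ij}$-Lipschitz, then*

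$$
\frac1N\sum_{i,j}M_{ij}\ \ge\ \frac{\log^2(1+N/160)}{576^2\,S}.
$$

*Proof.* Let $b=N/40$ and $K_{ij}=(1-|i-j|/b)_+$. This is the Gram matrix of the functions $b^{-1/2}1_{[i,i+b]}$. It is therefore positive semidefinite with trace $N$, and its column sums are at most $1+b$. Write $P(S)=\Pi P(S)+\mathbf1\pi^\top$, where $\pi$ is the average of the rows. Then

$$
\sum_{i,j}K_{ij}P_{ij}(S)\le N/5+1+b\le N/4 .
$$

Since $K_{ij}\ge3/4$ for $|i-j|\le b/4$, the entries of $P(S)$ in that band sum to at most $N/3$. Hence at least $N/3$ rows have half or more of their mass outside the band.

Apply Lemma 4 to each such row $i$, with $z_j=\log(1+|i-j|)$ and $\Lambda=\log(1+N/160)$. Take square roots and sum over these rows. Cauchy–Schwarz and Lemma 3 give

$$
(N\Lambda/3)^2\le2048\Big(\sum_{i,j}M_{ij}\Big)\int_0^S\sum_i\sigma_i^2\,dt\le2048\cdot18\,NS\sum_{i,j}M_{ij}.
$$

Finally, $9\cdot2048\cdot18=576^2$. ∎

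### C. Averaging the Second-Order Response

Let $g=1/k_c$, which is positive, nondecreasing and bounded. The linearization of (6) is

$$
\ddot\Phi+\gamma\dot\Phi+g(t)L\Phi=0,\qquad\Phi(0)=I,\quad\dot\Phi(0)=0, \tag{10}
$$

where $\gamma=\gamma(r_d)$ and $L=D\operatorname{diag}(h_l'(0))D^\top$. The matrix $\Phi(t)$ may have negative entries. We will average it over time to obtain resolvents of $L$. This follows the idea of transmutation, by which heat flow is recovered from wave motion [13]. We must also control the speed and the duration of the resulting path.

**Lemma 5.** *Suppose that the solution of (10) satisfies $\|\Pi\Phi(t)\|_2\le1/10$ for $t\ge T$, and let $M_{ij}=\sup_{t\ge0}|\dot\Phi_{ij}(t)|$. Then there is a path of TN stochastic matrices $P(s)$, $0\le s\le S\le20T$, with $M_{ij}$-Lipschitz entries, $P(0)=I$ and $\|\Pi P(S)\|_2\le1/5$.*

*Proof.* On an eigenvector of $L$ with eigenvalue $\lambda$, the matrix $\Phi$ acts by a scalar $f$. The storage function $k_c\dot f^2+\lambda f^2$ is nonincreasing, as in [2]. Thus $\|\Phi(t)\|_2\le1$, and $\dot\Phi$ is bounded.

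*The weights.* For $\beta>0$, consider

$$
\dot\eta=g(t)\eta^2+\gamma\eta-\beta .
$$

Let $\eta_-\le\eta_+$ be the positive roots of the right side with $g$ replaced by $g(\infty)$ and $g(0)$, respectively. The interval $[\eta_-,\eta_+]$ is invariant in backward time. A limit of solutions with terminal times tending to infinity gives a solution $\eta_\beta$ that remains in this interval on $[0,\infty)$.

For $\tilde\beta>\beta$, the difference $\eta_{\tilde\beta}-\eta_\beta$ is the bounded solution of a linear equation, so

$$
(\eta_{\tilde\beta}-\eta_\beta)(t)=(\tilde\beta-\beta)\int_t^\infty\exp\Big(-\int_t^s\big[\gamma+g(\eta_{\tilde\beta}+\eta_\beta)\big]\Big)\,ds\ \in\ \Big(0,\frac{\tilde\beta-\beta}{\gamma}\Big].
$$

Define

$$
\psi_\beta(t)=\exp\Big(-\int_0^tg\eta_\beta\Big),\qquad U(\beta)=\int_0^\infty\psi_\beta\,dt .
$$

Both $U(\beta)$ and $\psi_\beta(t)$, for $t>0$, are continuous and strictly decreasing in $\beta$. They tend to $0$ as $\beta\to\infty$, since $\eta_-\to\infty$. Also $\psi_\beta(T)\to1$ as $\beta\to0$, since $\eta_+\to0$. Choose $\beta_0$ with $\psi_{\beta_0}(T)=9/10$, and put $S=U(\beta_0)$.

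*The path.* The function $\varphi=\eta_\beta\psi_\beta$ decays exponentially and satisfies

$$
\dot\psi_\beta=-g\varphi,\qquad\dot\varphi=\gamma\varphi-\beta\psi_\beta. \tag{11}
$$

In particular, $g\varphi$ is a probability density. Set

$$
\Psi_\beta=\int_0^\infty\Phi\,g\varphi\,dt=I+\int_0^\infty\dot\Phi\,\psi_\beta\,dt. \tag{12}
$$

Using (10), integration by parts, and (11), we find

$$
L\Psi_\beta=-\int_0^\infty\varphi\,(\ddot\Phi+\gamma\dot\Phi)\,dt=\int_0^\infty(\dot\varphi-\gamma\varphi)\dot\Phi\,dt=\beta(I-\Psi_\beta).
$$

Hence $\Psi_\beta=\beta(\beta I+L)^{-1}$. This matrix is TN, by (F1) and (F2) applied to $\Sigma(\beta I+L)\Sigma$. It is stochastic because $L\mathbf1=0$.

Define $P(0)=I$ and $P(U(\beta))=\Psi_\beta$ for $\beta\ge\beta_0$. The functions $\psi_\beta$ are ordered, so $\int|\psi_\beta-\psi_{\tilde\beta}|=|U(\beta)-U(\tilde\beta)|$. The second expression in (12) then shows that $P_{ij}$ is $M_{ij}$-Lipschitz on $[0,S]$. The first expression gives

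$$
\|\Pi P(S)\|_2\le\tfrac1{10}+\tfrac9{10}\cdot\tfrac1{10}\le\tfrac15 .
$$

*The duration.* Take $\beta=\beta_0$, $\psi=\psi_{\beta_0}$ and $B=\int_0^Se^{-\gamma s}ds$. By (11),

$$
\varphi(t)=\beta\int_0^\infty e^{-\gamma s}\psi(t+s)\,ds .
$$

Since $0\le\psi\le1$ and $\int\psi=S$, we have $\varphi\le\beta B$ and $\int_{T+s}^\infty\psi\ge S-T-s$. Monotonicity of $g$ now gives

$$
\tfrac1{10}=\int_0^Tg\varphi\,dt\le\beta g(T)\,B\,T,
$$

$$
\tfrac9{10}=\int_T^\infty g\varphi\,dt\ge\beta g(T)\int_0^Se^{-\gamma s}(S-T-s)\,ds\ge\beta g(T)\,B\,(S/2-T).
$$

The last step holds because a decreasing density on $[0,S]$ has mean at most $S/2$. Comparing the two lines gives $S/2-T\le9T$. ∎

*Proof of Theorem 1.* We may assume $\Gamma<\infty$. For $N<40$, inequality (8) follows from (3) and Lemma 1, so let $N\ge40$.

Fix $\xi$ and start from $\varepsilon\xi$. Then $J=O(\varepsilon)$, and Lemma 1 gives $\dot x=O(\varepsilon)$ and $r_i=r_d+O(\varepsilon)$ uniformly in time. For a passive angle law, $x/\varepsilon$ therefore satisfies the differential equation in (10) with a forcing term that is $o(1)$ on bounded time intervals. Thus $x/\varepsilon\to\Phi\xi$ in $C^1$ on such intervals.

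The same convergence holds for a cooperative rate law, where now $\dot\Phi=A(t)\Phi$ and $A(t)$ is the Jacobian of (7) at $0$. This Jacobian is tridiagonal, with nonnegative off-diagonal entries and zero row sums.

In both cases, (2) implies $\|\Pi\Phi(t)\|_2\le1/10$ for $t\ge T$. With $M_{ij}=\sup_t|\dot\Phi_{ij}|$, Lemma 1 implies

$$
\liminf_{\varepsilon\downarrow0}\frac{J(\varepsilon e_j)}\varepsilon\ge\frac{r_d}8\sum_iM_{ij}. \tag{13}
$$

For a rate law, $\Phi(t)$ is stochastic and TN by (F3), so Proposition 1 applies with $S=T$. For a passive angle law, it applies to the path of Lemma 5 with $S\le20T$. Averaging (13) over $j$ proves (8), and hence the bound on $\Gamma$. ∎

### D. Attaining the Bound

*Proof of Theorem 2.* Here $L=DD^\top$, and its nonzero eigenvalues lie in $[4/N^2,4]$. Let $\|\cdot\|$ denote either $\|\cdot\|_1$ or $\|\cdot\|_\infty$. These induce the same norm on symmetric matrices, and $\|L\|\le4$. We first show that

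$$
\ell:=\int_0^\infty\Big(\|Le^{-sL}\|+(1+s)\|L^2e^{-sL}\|\Big)ds\le C\log N. \tag{14}
$$

Extend vectors by reflection to a cycle of length $2N$, with shift $Z$. Then $L$ acts as $(I-Z)(I-Z^{-1})=(I-Z)+(I-Z^{-1})$. The norm of $(I-Z^{\pm1})e^{-s(I-Z^{\pm1})}$ is at most the sum of the absolute successive differences of the Poisson probabilities with mean $s$. By unimodality, this is twice the largest probability, which is at most $C(1+s)^{-1/2}$. Hence $\|Le^{-sL}\|\le C/(1+s)$, and squaring gives $\|L^2e^{-sL}\|\le C/(1+s)^2$. We use these bounds for $s\le N^3$. For larger $s$, both norms are at most $16\sqrt N e^{-4s/N^2}$, which contributes $O(1)$. This proves (14).

Choose

$$
\kappa=\frac{2\log(2N)}T,\qquad\gamma=16\kappa N^2(\ell+1),\qquad\underline k_c=\frac1{\gamma\kappa N^2}.
$$

The closed loop (6) becomes

$$
\ddot x=-\gamma(\dot x+\alpha Lx),\qquad\alpha(t)=\frac{\kappa N^2}{1+(N^2-1)e^{-\kappa t}}. \tag{15}
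$$

Put $G(t)=\int_0^t\alpha=N^2\log\big(1+(e^{\kappa t}-1)/N^2\big)$. Then

$$
\alpha(0)=\kappa,\qquad0\le\dot\alpha\le\kappa\alpha,\qquad\alpha\le\kappa\min(N^2,\,1+G),\qquad G(T)\ge N^2\log4 .
$$

*Acquisition.* Consider a mode $f$ with eigenvalue $\lambda>0$ and $f(0)=1$. The ratio $\zeta=-\dot f/f$ satisfies $\dot\zeta=\zeta^2-\gamma\zeta+\gamma\lambda\alpha$ and $\zeta(0)=0$. Since $\lambda\alpha\le\gamma/4$, it remains in $[0,\gamma/2]$. Integration gives $\int_0^t\zeta\ge\lambda G(t)-1/2$. Thus $0<f(t)\le e^{1/2}/256$ for $t\ge T$, which proves (2).

*Fuel.* Let $Q=\int\|\ddot x\|\,dt$, where this and the integrals below are over an arbitrary finite interval $[0,t_1]$. Differentiating (15) gives $\frac{d}{dt}\ddot x=-\gamma\ddot x-\gamma\frac{d}{dt}(\alpha Lx)$, with $\ddot x(0)=-\gamma\kappa L\xi$. Consequently,

$$
Q\le4\kappa\|\xi\|+\int\Big\|\frac d{dt}(\alpha Lx)\Big\|\,dt. \tag{16}
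$$

Write $x=e^{-GL}\xi+d$. By the substitution $s=G(t)$, the first summand contributes at most

$$
\int\big\|(\dot\alpha L-\alpha^2L^2)e^{-GL}\xi\big\|\,dt\le\kappa\ell\|\xi\|
$$

to the integral in (16). The remainder satisfies $\dot d=-\alpha Ld-\ddot x/\gamma$ and $d(0)=0$. Variation of constants and (14) give $\int\|\alpha Ld\|\le\ell Q/\gamma$, and hence $\int\|\dot d\|\le(\ell+1)Q/\gamma$. Its contribution is therefore

$$
\int\|\dot\alpha Ld+\alpha L\dot d\|\,dt\le\big(\kappa\ell+4\kappa N^2(\ell+1)\big)\frac Q\gamma\le\frac Q2 .
$$

It follows that $Q\le2\kappa(4+\ell)\|\xi\|\le C\|\xi\|\log^2N/T$, uniformly in $t_1$.

In the maximum norm, this estimate and the hypothesis on $\xi$ give $|\dot x_i|\le\omega_d/100$. Lemma 2 and the same estimate in the $1$-norm then give the fuel bound. ∎

## V. EXAMPLE

Consider the areostationary mission of [2] without perturbations. It has $N=10$, $r_d=20428.2$ km, $\omega_d=7.0879\times10^{-5}$ rad/s and $T=355$ Sols, or about $3.15\times10^7$ s. The satellites start at a common point, so

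$$
\xi_i=\frac{2\pi}N\Big(i-\frac{N+1}2\Big),\qquad\|\xi\|_1=5\pi .
$$

This mission illustrates the difference between the removable cost (4) and the worst-case penalty of Theorem 1.

If the radius is held at $r_d$ and each $\omega_i$ stays within one percent of $\omega_d$, reaching equal spacing costs at least $1.99\,r_d\omega_d\|\xi\|_1>45$ km/s in total. No common rotation of the final constellation reduces this bound, because $0$ is a median of $\xi$.

Now use the radial loop (5) with $h_l(s)=\tfrac12l(N-l)s$, $\gamma=2\nu$, $k_c=\nu^{-2}$ and $\nu=6.5/T$. Direct calculation gives $L\xi=\xi$, so $x(t)=(1+\nu t)e^{-\nu t}\xi$. All spacings are within $0.5^\circ$ of their targets from time $T$ onward, and $|\dot x_i|<\omega_d/100$. Lemma 2 gives

$$
J\le8r_d\,(2\nu/e)\,\|\xi\|_1<0.4\ \text{km/s}.
$$

For general $N$, the same design costs $O(r_d\|\xi\|_1/T)$ along this one direction. Thus a known deployment pattern can be served efficiently. Theorem 1 shows that, as $N$ grows, no passive angle law serves all phase errors at that cost.

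## VI. CONCLUSION

We have shown that the best worst-case fuel of a passive angle law on a path is $\Theta(\log^2N)$ times the centralized optimum. The exponential form of the schedule in [2] attains this order when its exponent grows like $\log N$, the damping is sufficiently strong, and the radial set point follows the angular velocity. Unequal or nonlinear links that are differentiable at their set points cannot improve the order. Smooth cooperative rate laws cannot improve it either.

Our constants are far from sharp, and Theorem 1 gives no useful numerical bound for ten satellites. The matching design uses damping that grows with $N$, and we have not analyzed it under noise, perturbations or thrust saturation. The lower bound does not cover links that are nondifferentiable at their set points, a link closing the ring, or links that share rates or additional internal states.

## REFERENCES

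[1] E. Sin, M. Arcak and A. Packard, "Small satellite constellation separation using linear programming based differential drag commands," arXiv:1710.00104.

[2] E. Sin, H. Yin and M. Arcak, "Passivity-based distributed acquisition and station-keeping control of a satellite constellation in areostationary orbit," arXiv:2005.12214.

[3] M. Arcak, "Passivity as a design tool for group coordination," *IEEE Trans. Automatic Control*, vol. 52, 2007.

[4] M. R. Jovanović, J. M. Fowler, B. Bamieh and R. D'Andrea, "On the peaking phenomenon in the control of vehicular platoons," *Systems & Control Letters*, vol. 57, 2008.

[5] P. Barooah, P. G. Mehta and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[6] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

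[7] B. Degener, B. Kempkes, P. Kling and F. Meyer auf der Heide, "Linear and competitive strategies for continuous robot formation problems," *ACM Trans. Parallel Computing*, vol. 2, 2015.

[8] C. Gupta, S. Balakrishnan and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089.

[9] S. M. Fallat and C. R. Johnson, *Totally Nonnegative Matrices*. Princeton University Press, 2011.

[10] B. Schwarz, "Totally positive differential systems," *Pacific J. Mathematics*, vol. 32, 1970.

[11] M. Margaliot and E. D. Sontag, "Revisiting totally positive differential systems: A tutorial and new results," arXiv:1802.09590.

[12] M. Fradelizi, M. Madiman and L. Wang, "Optimal concentration of information content for log-concave densities," arXiv:1508.04093.

[13] R. Hersh, "The method of transmutations," in *Partial Differential Equations and Related Topics*, Lecture Notes in Mathematics, vol. 446. Springer, 1975.
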